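# The Price of a Final Refusal in Social Reconnaissance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A socialbot's friend requests succeed more often as it gains mutual friends, so a user who refuses early might have accepted later. We ask how much benefit the bot loses if it may ask each user only $r$ times, instead of leaving its requests pending. Suppose that mutual friends have diminishing returns and raise an acceptance probability by a factor of at most $\delta$. For a fixed list of users, we show that the worst-case fraction retained is exactly

$$R_r=\sum_{j\ge1}\frac1\delta\Big(1-\frac1\delta\Big)^{j-1}\Pr[U_1+\dots+U_j\le r],$$

where the $U_i$ are independent and uniform on $[0,1]$. A bot attains this by shuffling the list and sweeping it $r$ times, and no adaptive bot can guarantee more. When users are instead chosen adaptively under a budget, we show that one request per user retains $(e-1-o(1))/\delta$ as $\delta\to\infty$, with the best possible constant. Repeated requests, however, can be worth far less under a budget: the fraction drops from about $2r/\delta$ to $O(\log r)/\delta$.

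**Keywords:** social networks; privacy; adaptive algorithms; threshold models

## 1 INTRODUCTION

Online social networks show private profile data to a user's friends, and *socialbots* collect this data by sending friend requests. Boshmaf *et al.* observed that such requests succeed more often when the bot and the recipient have mutual friends [1]. Smith, Kuhnle & Thai built this effect into the Maximal Information Extraction (MINE) problem [12]. They analyze a greedy bot through a curvature bound $\delta$, the largest factor by which an acceptance probability can grow.

Their model needs two variables per user: a threshold $Y_v$, and a record $Z_v$ of whether the threshold had been reached when the request was made. The two carry different information because a refusal is final. If requests stayed pending, each user would accept on reaching their threshold, and the order of requests would not matter. A network operator can choose between these rules, or allow a limited number of retries. How much protection does that choice provide?

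Curvature alone shows that a bot asking everyone once keeps a $1/\delta$ fraction of the benefit, and without further assumptions retries do not improve this (Theorem 3.4). But the acceptance function of [12] is also concave, a property its analysis does not use. With concavity the question has an exact answer. We prove the following.

- **Fixed lists.** The worst-case fraction is $R_r$ for every $r$ and $\delta$ (Theorems 3.1 and 3.3). In particular, $R_1=(e^{1-1/\delta}-1)/(\delta-1)$. For the fitted value $\delta\approx5.55$ of [12], one, two and three sweeps keep at least $0.279$, $0.503$ and $0.661$, whereas $1/\delta\approx0.180$.
- **Budgets, one request.** Any adaptive policy with pending requests can be converted into a MINE policy with the same budget that keeps a fraction $\gamma$, where $\gamma+\ln(1+(\delta-1)\gamma)=1$ (Theorem 4.1). Both $\gamma$ and the upper bound $R_1$ are asymptotic to $(e-1)/\delta$.
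- **Budgets, several requests.** This agreement fails for large $r$, even with affine acceptance functions (Theorem 4.2).

**Related Work.** *Reconnaissance Attacks.* Li *et al.* fitted the acceptance function [9]. Li, Smith & Thai proposed retrying failed requests [10], with guarantees that require adaptive submodularity. The greedy bounds of [12] and of Fujii & Sakaue [4] drop that requirement, but they compare an algorithm with the optimum of a single problem. Que *et al.* allow one interaction per user and find an optimal order on acyclic graphs [13]. We know of no earlier work that determines the gap between final and pending requests.

*Threshold Cascades.* Pending requests follow the general threshold model of Kempe *et al.* [8]. Their live-edge argument covers only triggering models, a proper subclass of the submodular ones (see [2]). Mossel & Roch handled all submodular models by a coupling of final active sets [11]. Our Lemma 2.1 is in the spirit of their coupling, but compares two orders of events. Orders for irrevocable decisions have been studied for pricing [7] and for competing products [3], with different objectives and benchmarks.

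**Organization.** Section 2 gives the model, the bot and two structural lemmas. Section 3 proves the exact ratio, Section 4 treats budgets, and Section 5 lists what remains open.

## 2 PROBLEM FORMULATION & ALGORITHM

The bot sends requests one at a time and sees each answer. A user's threshold never changes, so asking again helps only after the bot has gained friends.

### 2.1 Formal Definitions

Each user $v$ in a finite set $V$ has a threshold $Y_v$, uniform on $(0,1]$. Each also has a finitely valued *state*, such as a list of outgoing edges, which is revealed on acceptance. All these variables are independent, with known distributions. When the bot's friend set is $A$, a request to $v\notin A$ is accepted iff $Y_v\le\alpha_v(A)$. We call $\alpha_v(A)$ the *level* of $v$. The benefit is $f(A)$.

Both $\alpha_v(A)$ and $f(A)$ are known functions of $A$ and the states of its members. For every choice of states we assume that they are nondecreasing and submodular in $A$, that $f(\emptyset)=0$, and that

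$$0<a_v:=\alpha_v(\emptyset)\le\alpha_v(A)\le\min\{1,\delta a_v\},$$

where $\delta>1$.

These assumptions cover the acceptance function of [9, 12],

$$\alpha_v(A)=\min\Big\{1,\ \rho_0+\rho_1\log\Big(1+\sum_{u\in A}w_{vu}\Big)\Big\},\tag{1}$$

with $\delta=1/\rho_0$. Here $w_{vu}$ is an edge probability or a revealed edge indicator. They also cover the friend, friend-of-friend and edge benefits of [12], read as a function of the set of friends. The problem is still not adaptive submodular, since levels increase.

**Problem 1.** *Let $\mathrm{OPT}_r(k)$ be the largest expected benefit of an adaptive policy that contacts at most $k$ distinct users, each at most $r$ times. How small can $\mathrm{OPT}_r(k)/\mathrm{OPT}_\infty(k)$ be?*

The case $r=1$ is MINE, and $r=\infty$ captures pending requests. For a list $S\subseteq V$, let $\mathrm{cl}(S)$ be the friend set obtained by asking the members of $S$ repeatedly until nobody else accepts. By monotonicity, every policy confined to $S$ ends with a subset of $\mathrm{cl}(S)$. Thus $\mathrm{OPT}_\infty(|V|)=\mathbb E f(\mathrm{cl}(V))$.

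Write $p=1/\delta$ and $q=1-p$. For a function $g$ on $[0,\infty)$, put $Kg(t)=\int_{(t-1)^+}^t g$. Then $F_j:=K^j1$ is the distribution function of $U_1+\dots+U_j$, and $F_j(t)\le t^j/j!$. With $m=\sum_{j\ge0}q^jF_j$,

$$R_r=\sum_{j\ge1}pq^{j-1}F_j(r)=p\,Km(r)=\frac{m(r)-1}{\delta-1}.\tag{2}$$

Solving $m=1+qKm$ gives the closed form

$$m(r)=\sum_{i=0}^{r-1}\frac{(-q(r-i))^i}{i!}\,e^{q(r-i)}.$$

As $\delta\to\infty$ with $r$ fixed, $\delta R_r$ tends to the renewal function $\sum_{j\ge1}F_j(r)$. This equals $e-1$ at $r=1$, is asymptotic to $2r$, and is at most $2r+1$ by Wald's identity. If instead $r/\delta\to t$, the law of large numbers gives $R_r\to1-e^{-2t}$.

### 2.2 Needed Properties for the Sweeping Bot

> **Algorithm 1** Shuffle and Sweep
>
> **Input:** a list $S$ and a limit $r$. **Output:** a friend set $A$.
>
> 1. Draw independent uniform phases $\theta_v\in[0,1)$ for $v\in S$.
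> 2. At each of the times $\theta_v,\theta_v+1,\dots,\theta_v+r-1$, send a request to $v$ unless $v$ is already a friend.

The algorithm uses no information about the network, $\alpha$ or $f$. To analyze it we may therefore fix all states. Assume $f(S)>0$, and add an *observer* $\star$ with its own threshold and with $\alpha_\star(A)=f(A)/f(S)$. For $v\in S\cup\{\star\}$, write $b_v=\alpha_v(S\setminus\{v\})$. Note that $a_\star=0$.

**Definition 1 (Schedule).** A *schedule* goes through all pairs $(u,v)$ with $u\in S$, $v\in S\cup\{\star\}$ and $u\ne v$, one at a time, *showing* $u$ to $v$. We call $v$ *convinced* once $Y_v\le\alpha_v(D)$, where $D$ is the set shown to $v$ so far. Those convinced at the outset are *seeds*. If showing $u$ is what convinces $v$, then $u$ is the *parent* of $v$. The next pair is a deterministic function of the seeds and the earlier outcomes. A *transcript* records the seeds and all outcomes.

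**Lemma 2.1.** *The runs of any two schedules can be coupled so that:*

1. *they have the same seeds and eventually convince the same users;*
2. *if $u$ is the parent of $v$ in either run, then in the other run $v$ is convinced no later than when $u$ is shown to $v$.*

*Proof.* For each $v$, a transcript $h$ of the first schedule determines a chain $\emptyset=D_0\subset\dots\subset D_n=S\setminus\{v\}$ of shown sets. It also determines the index $\tau\in\{0,\dots,n,\infty\}$ at which $v$ is convinced. The transcript occurs iff each threshold lies in the corresponding interval. Hence $\Pr[h]=\prod_vP_v(h)$, where $P_v(h)$ is $a_v$ if $\tau=0$, is $1-b_v$ if $\tau=\infty$, and is $\alpha_v(D_\tau)-\alpha_v(D_{\tau-1})$ otherwise.

Use primes for the second schedule. Set $\mu_v(h,h')=a_v$ if $\tau=\tau'=0$, and $\mu_v(h,h')=1-b_v$ if $\tau=\tau'=\infty$. If $1\le\tau,\tau'\le n$, set

$$\mu_v(h,h')=g(D'_{\tau'-1})-g(D'_{\tau'}),\qquad g(D)=\alpha_v(D_\tau\cup D)-\alpha_v(D_{\tau-1}\cup D).$$

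In all other cases set $\mu_v=0$. Expanding the four terms shows that the definition is symmetric in the two runs. By monotonicity and submodularity, $g$ is nonnegative and nonincreasing. It vanishes when $D$ contains the parent of $v$ in $h$.

We claim that $\sum_{h'}\prod_v\mu_v(h,h')=\Pr[h]$. If some $P_v(h)=0$, then $\mu_v(h,\cdot)=0$ and the claim holds. Otherwise, define new nondecreasing acceptance functions

$$\alpha_v^h=\begin{cases}1&\tau=0,\\ 1-g/g(\emptyset)&1\le\tau\le n,\\ 0&\tau=\infty.\end{cases}$$

By the product formula, $\prod_v\big(\mu_v(h,h')/P_v(h)\big)$ is the probability of $h'$ when the second schedule is run with $\alpha^h$. These probabilities sum to one, which proves the claim.

By symmetry the other marginal is $\Pr[h']$, so $\prod_v\mu_v$ is a coupling. Property 1 holds by construction. Property 2 holds because $\alpha_v^h(D)=1$ whenever $D$ contains the parent of $v$ in $h$, and symmetrically for $h'$. □

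**Definition 2 (Timed schedule).** Give the users of $S$ delays $d_u$ that are distinct powers of two. Seeds receive time $0$. A user $u\in S$ with time $T_u$ is shown to everyone at time $T_u+d_u$, and anyone this convinces receives that time. When no such step remains, everyone without a time receives $T=\infty$, and the leftover pairs are shown in a fixed order.

The showing time $T_u+d_u$ is the sum of the delays of $u$ and its ancestors. Hence no two users are shown at the same finite time. The users of $S$ with finite times form $\mathrm{cl}(S)$, so

$$\Pr[T_\star<\infty]=\mathbb E f(\mathrm{cl}(S))/f(S).\tag{3}$$

On this event, put $v_0=\star$ and let $v_{i+1}$ be the parent of $v_i$, stopping at a seed $v_L$. We call $(v_1,\dots,v_L)$ the *lineage*. Bounded curvature makes it short.

**Lemma 2.2.** $\Pr[L>j\mid T_\star<\infty]\le q^j$ *for all $j\ge0$.*

*Proof.* Fix a sequence $P=(v_1,\dots,v_j)$ of distinct users, and let $u=v_j$. Consider a second timed schedule, with times $T'$, that sets $T'_u=0$ and ignores whether $u$ is convinced. Its finite showing times are also distinct. Let $\mathcal E$ be the event that $T'_\star<\infty$ and that, in this second run, $v_{i+1}$ is the parent of $v_i$ for $0\le i<j$.

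The event $\mathcal E$ does not depend on $Y_u$, and the two schedules are identical when $u$ is a seed. Therefore

$$\Pr[\text{the lineage equals }P]=a_u\Pr[\mathcal E].$$

Now couple the runs by Lemma 2.1, and suppose that the lineage of the first run begins with $P$. We show that $\mathcal E$ occurs.

First, $T_w\le T'_w+T_u$ whenever $T'_w<\infty$. This holds for seeds and for $u$. Any other such $w$ has a parent $x$ in the second run, and property 2 with induction on $T'_w$ gives

$$T_w\le T_x+d_x\le T'_x+T_u+d_x=T'_w+T_u.$$

Second, applying property 2 along $P$, starting from $u$, gives $T'_{v_i}\le T_{v_i}-T_u$ for $i=j,\dots,0$.

So equality holds along $P$, and $T'_{v_i}=T'_{v_{i+1}}+d_{v_{i+1}}$ for $i<j$. Only $v_{i+1}$ is shown at that time, so $\mathcal E$ occurs. By property 1, $u$ is also eventually convinced in the second run. That event has probability $b_u$ and is independent of $\mathcal E$. Thus

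$$\Pr[\text{the lineage begins with }P]\le b_u\Pr[\mathcal E]\le\delta\Pr[\text{the lineage equals }P].$$

Summing over $P$ gives $\Pr[L=j]\ge p\Pr[L\ge j]$, conditionally on $T_\star<\infty$. The lemma follows by induction on $j$. □

We also use a standard consequence of submodularity. For a submodular $g$, distinct users $u_1,\dots,u_n$, and any subset $C$ of them,

$$g(C)\ge g(\emptyset)+\sum_{i:\,u_i\in C}\big[g(\{u_1,\dots,u_i\})-g(\{u_1,\dots,u_{i-1}\})\big].\tag{4}$$

## 3 APPROXIMATION RATIO

The sweeping bot convinces the observer if it has time to walk along the lineage. We measure that time using the classical link between descents of a permutation and sums of uniform variables [14].

**Theorem 3.1.** *For every list $S$, the output $A$ of Algorithm 1 satisfies $\mathbb E f(A)\ge R_r\,\mathbb E f(\mathrm{cl}(S))$.*

*Proof.* For fixed phases, the algorithm can be written as a schedule. At each turn of $v$, show $v$ the current friends it has not yet seen, and make $v$ a friend if it is convinced. After the last sweep, show all friends to $\star$. Then show the leftover pairs. The observer is convinced before the leftover stage with probability $\mathbb E[f(A)\mid\theta]/f(S)$.

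Couple this schedule with the timed one, whose law does not depend on $\theta$. Suppose that the lineage is $(v_1,\dots,v_j)$. The seed $v_j$ becomes a friend at time $\theta_{v_j}$. By property 2, once $v_{i+1}$ is a friend, $v_i$ is a friend by its next turn, if it has one. Hence $v_1$ becomes a friend, and $\star$ is convinced before the leftover stage, provided that

$$\theta_{v_j}+\sum_{i=1}^{j-1}\big((\theta_{v_i}-\theta_{v_{i+1}})\bmod1\big)<r.$$

For any fixed sequence of distinct users, these $j$ summands are independent and uniform. Averaging over $\theta$ gives

$$\mathbb E f(A)/f(S)\ge\Pr[T_\star<\infty]\cdot\mathbb E[F_L(r)\mid T_\star<\infty].$$

Since $F_j(r)$ is nonincreasing in $j$, Lemma 2.2 bounds the last factor below by $R_r$. Apply (3) and average over the states. □

For the converse we must control every adaptive policy, including those that spread their retries unevenly. The next lemma does so by measuring time with a reweighted count of refusals.

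**Lemma 3.2.** *Fix $r$, a nondecreasing $\varphi:[0,1]\to(0,1]$, and $x^*$ with $\varphi(x^*)<1$. Let $n$ users have $\alpha_v(A)=\varphi(|A|/n)$, and put $\eta=n^{-1/3}$. Run any policy, possibly randomized, with at most $r$ requests per user. Halt it if $|A|/n$ exceeds $x^*$.*

*With probability $1-o(1)$, uniformly over policies, there are $s\le r(1+\eta)$ and a nondecreasing $\lambda:[0,s)\to[\varphi(0),1]$ such that*

$$\lambda(t)\le\varphi\big(\min\{1,\eta+K\lambda(t)\}\big)\quad\text{for all }t<s,$$

*and the final fraction of friends is at most $\eta+K\lambda(s)$.*

*Proof.* Let $\ell_v$ be the level at which $v$ last refused, initially $0$. Give $v$ the weight $\omega_v=1/(1-\ell_v)$ if it is not a friend, and $\omega_v=0$ if it is. A request at level $y$ is refused with conditional probability $(1-y)/(1-\ell_v)$, so each weight is a martingale.

For $1\le i\le r$, let $M_i$ be the average of the weights, with each weight frozen after that user's $i$th request. Each $M_i$ is a martingale that starts at $1$ and has at most $rn$ increments of size $O(1/n)$. By Doob's inequality, with probability $1-o(1)$ all of them stay within $\eta$ of $1$. Assume this event.

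Let each refusal at level $y$ advance a clock by $1/(n(1-y))$, and set $\lambda=y$ on that clock interval. Levels never fall, so $\lambda$ is nondecreasing. The refusals of $i$th requests advance the clock by at most the final value of $M_i$ in total. So the final reading is some $s\le r(1+\eta)$.

Consider any moment at which the clock reads $t$, and let $x$ be the current fraction of friends. The average weight is $M_r\ge1-\eta$. For every $y\in[0,1]$,

$$x=1-\frac1n\sum_v\omega_v(1-\ell_v)\le\eta+y+\frac1n\sum_v\omega_v(\ell_v-y)^+\le\eta+y+\int_0^t(\lambda-y)^+.$$

The last step matches each nonzero summand with that user's latest refusal. Take $y=\lambda(t-1)$ if $t\ge1$, and $y=0$ otherwise. This gives $x\le\eta+K\lambda(t)$.

At the end of the run, this is the claimed bound on the final fraction. Applied just before each refusal, it gives the bound on $\lambda$, because $K\lambda$ is nondecreasing. □

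**Theorem 3.3.** *For every $r\ge1$ and $\delta>1$, the infimum of $\mathrm{OPT}_r(|V|)/\mathrm{OPT}_\infty(|V|)$ over all instances is $R_r$.*

*Proof.* Theorem 3.1 gives the lower bound. For the upper bound, take $n$ users with $\varphi(x)=p+qx$ and $f(A)=|A|/n$.

Let $x=|\mathrm{cl}(V)|/n$. Every user outside $\mathrm{cl}(V)$ has $Y_v>\varphi(x)$. By the Glivenko–Cantelli theorem, $x\ge\varphi(x)-o(1)$ with high probability, which forces $x=1-o(1)$. So $\mathrm{OPT}_\infty=1-o(1)$.

Now apply Lemma 3.2 with $R_r<x^*<1$. It gives $\lambda\le p+\eta+qK\lambda$, and iterating yields $\lambda\le(p+\eta)m$. By (2), the final fraction is at most

$$\eta+(p+\eta)\,Km(r+r\eta)=R_r+o(1).$$

This is below $x^*$, so with high probability the policy was never halted. Hence $\mathrm{OPT}_r\le R_r+o(1)$. □

This instance is a limit of the family (1): take $\rho_0=p$, equal weights $w\to0$, and $\rho_1=q/(nw)$ with natural logarithms. For the particular fitted value of $\rho_1$, Theorem 3.1 applies but we do not claim that it is tight.

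### 3.1 The Necessity of Diminishing Returns

**Theorem 3.4.** *If the $\alpha_v$ need not be submodular, the infimum in Theorem 3.3 is $1/\delta$ for every finite $r$.*

*Proof.* Asking everyone once befriends all seeds. Fix the states, and note that $\mathrm{cl}(V)\subseteq B:=\{v\in V:Y_v\le b_v\}$. Given $B$, each of its members is a seed with probability at least $p$. So (4) gives the lower bound.

For the upper bound, take $\varphi(x)=\min\{1,\max\{p,x+\varepsilon\}\}$ and $f(A)=|A|/n$, with $\varepsilon$ small. As before, $\mathrm{OPT}_\infty=1-o(1)$. Lemma 3.2 with $x^*=(1+p)/2$ gives

$$0\le\lambda-p\le\varepsilon+\eta+K(\lambda-p).$$

Iterating yields $\lambda(t)-p\le(\varepsilon+\eta)e^t$. The final fraction is thus at most $p+\varepsilon e^r+o(1)<x^*$. Let $n\to\infty$ and then $\varepsilon\to0$. □

## 4 ADAPTIVE BOTS WITH A BUDGET

When $k<|V|$, the best policy may choose whom to contact from earlier answers, so there is no list to shuffle. Instead we simulate the policy. Feeding sampled outcomes to an adaptive policy is a familiar device from adaptivity-gap proofs [6]. Here we mix real answers with sampled ones, so that every simulated friend is real with the same probability.

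**Theorem 4.1.** *Let $\gamma\in(0,1)$ solve $\gamma+\ln(1+(\delta-1)\gamma)=1$. For every instance and every $k$,*

$$\mathrm{OPT}_1(k)\ge\gamma\,\mathrm{OPT}_\infty(k).$$

*Consequently, the infimum of $\mathrm{OPT}_1(k)/\mathrm{OPT}_\infty(k)$ over all instances and budgets is $(e-1+o(1))/\delta$ as $\delta\to\infty$.*

*Proof.* Let $\pi$ be a deterministic policy with unlimited retries. We may assume that it never repeats a request at an unchanged level. Let $u_1,u_2,\dots$ be the simulated friends in order of acceptance. Each receives a mark $I_i\in\{0,1\}$. If $I_i=1$, then $u_i$ is a real friend and $\pi$ is shown its real state. Otherwise $\pi$ is shown a freshly sampled state.

*Answering for one user.* Fix $v$, and put $a=a_v$ and $b=\min\{1,\delta a\}$. While $v$ is not a simulated friend, its simulated levels are $\beta_i=\alpha_v(\{u_1,\dots,u_i\})$. Let $\ell$ be the continuous function that equals $a$ on $[0,a]$ and has slope $I_i$ on $[\beta_{i-1},\beta_i]$. When the simulated level is $\beta$, the bot knows $\ell$ on $[0,\beta]$. By (4) and monotonicity, the real level is then at least $\ell(\beta)$.

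Put $\bar\ell(y)=a+\gamma(y-a)^+$. The equation defining $\gamma$ says that $\int_0^{\delta a}\gamma/\bar\ell=1$. So for some $\kappa\ge\gamma$, the function $\kappa/\bar\ell$ is a probability density on $[0,b]$. Its distribution function $G$ is concave, and hence $G(y)\ge y/b\ge y$. Define

$$Q(y)=\int_0^y\gamma\,\ell/\bar\ell.$$

Since $\gamma\ell(y)\le\gamma\max\{a,y\}\le\bar\ell(y)$, the function $y-Q(y)$ is nonnegative and nondecreasing.

Draw $Z\sim G$, independently for each user. Answer the simulated requests to $v$ as follows.

1. While the simulated level $\beta$ is below $Z$, report a refusal.
2. At the first request with $\beta\ge Z$, send the one real request to $v$. If it is accepted, toss a coin chosen so that the overall probability of *success* is $\gamma\ell(Z)/\kappa$. This is possible because the real level is known and is at least $\ell(Z)$. On success, report an acceptance with mark $1$.
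3. If there was no success, answer this request and all later ones by the following rule. At level $\beta$, report an acceptance with mark $0$ iff $G(Z)-Q(Z)\le\beta-Q(\beta)$.

The real bot contacts at most $k$ users, once each. Each real threshold is used only once. So, without changing the law of the simulation, we may decide success by comparing $\gamma\ell(Z)/\kappa$ with a uniform variable private to $v$.

*The law of one user's answers.* Hold $\ell$ fixed, and consider a request level $\beta$. Acceptance with mark $1$ at or before that request has probability $Q(\beta)$.

The event of no success together with $Z\le z$ has probability $G(z)-Q(z)$. This is continuous and nondecreasing in $z$, and at $z=\beta$ it is at least $\beta-Q(\beta)$. The condition in rule 3 is monotone in $\beta$. So acceptance with mark $0$ at or before that request has probability exactly $\beta-Q(\beta)$. The two probabilities sum to $\beta$, whatever $\ell$ is.

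*The joint law.* Fix a complete history $h$ of $\pi$, including the states shown, and fix all marks. These determine each user's function $\ell$ up to the level of that user's last request. The probability of this outcome is therefore the product of the state probabilities and one factor per contacted user:

- A user who never accepts, and last refuses at level $\beta$, contributes $1-\beta$.
- A user who accepts at level $\beta$, having last refused at $\beta^-$ (zero if never), contributes $(\beta-\beta^-)c$ with mark $1$ and $(\beta-\beta^-)(1-c)$ with mark $0$. Here

$$c=\frac{Q(\beta)-Q(\beta^-)}{\beta-\beta^-}$$

depends only on $h$ and on earlier marks.

Summing out the marks from last to first shows that $h$ has the same law as in a true run of $\pi$. It also shows that $c$ is the probability of mark $1$, given $h$ and the earlier marks.

We claim that $\mathbb E[I_i\mid h]=\gamma$ for all $i$. If this holds for the earlier marks, then the functions of user $u_i$ satisfy $\mathbb E[\ell(y)\mid h]=\bar\ell(y)$ for $y\le\beta$. Hence $\mathbb E[Q(y)\mid h]=\gamma y$ and $\mathbb E[c\mid h]=\gamma$, which completes the induction.

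By (4), given $h$, the friends with mark $1$ have expected benefit at least $\gamma$ times the simulated benefit. They are all real friends, so the inequality follows.

Finally, $(\delta-1)\gamma=e^{1-\gamma}-1$ implies $\delta\gamma\to e-1$. Theorem 3.3 supplies the matching upper bound $R_1$. □

For $\delta\approx5.55$, the worst case over all budgets thus lies between $0.246$ and $0.280$. One might expect $R_r$ to be asymptotically correct under a budget for every $r$. It is not, because a bot with pending requests can stop spending on a user at the moment that user accepts.

**Theorem 4.2.** *Fix $r\ge2$ and let $H=\lceil2\log_2r\rceil$. For all sufficiently large $\delta$, some instance with affine $\alpha_v$ and additive $f$ has a budget $k$ for which*

$$\mathrm{OPT}_r(k)\le\frac{4H+7}{\delta}\,\mathrm{OPT}_\infty(k).$$

*Proof.* Take layers $V_0,\dots,V_H$ of $n$ users each. For $i\ge1$, every user of $V_i$ has $n$ further users as private *relays*. Each level is $p+qx$, where $x$ is the fraction of friends in the following set:

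- $V_0$, for a user of $V_0$;
- $V_{i-1}$, for a relay of layer $i$;
- the user's own relays, for a user of $V_i$ with $i\ge1$.

Let $f(A)=|A\cap V_H|/n$ and $k=\lfloor0.6Hn^2\rfloor$. All estimates below hold with high probability as $n\to\infty$.

*Pending requests.* First befriend a $1-o(1)$ fraction of $V_0$, as in Theorem 3.3. Then treat the layers in order. For each $v\in V_i$, contact its relays one at a time until $v$ accepts or they run out. Only $o(n)$ of them refuse, so $v$ accepts within $(Y_v+o(1))n$ contacts unless $Y_v=1-o(1)$. This uses at most $(\frac12+o(1))Hn^2\le k$ contacts and earns $1-o(1)$.

*At most $r$ requests.* Let $x_i$ be the final fraction of friends in $V_i$, and let $\mu_i$ be the fraction of layer-$i$ relays contacted. The budget and the AM–GM inequality give $\prod_i\mu_i\le0.6^H\le1/r$. The proof of Theorem 3.3 gives $x_0\le R_r+o(1)\le3rp+o(1)$.

A relay of layer $i$ accepts only if its threshold is at most $p+x_{i-1}$. The empirical threshold distributions of all layers and all private relay sets are within $o(1)$ of uniform, by the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound. So every level in $V_i$, and hence also $x_i$, is at most $2p+x_{i-1}+o(1)$. All these levels are therefore below $\Lambda=(3r+2H+1)p$. Take $\delta$ large enough that $\Lambda<1$ and $(1-\Lambda)^{-H}\le2$.

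The thresholds of layer-$i$ relays, listed in order of first contact, are independent and uniform. So at most $(\mu_i(p+x_{i-1})+o(1))n^2$ of these relays accept.

Now count the users of $V_i$ whose level has reached their threshold, revealing this information after every step. The count starts at $(p+o(1))n$. Each accepting relay increases it by one with conditional probability at most $1/(n(1-\Lambda))$. The associated martingale has variance $O(n)$, so

$$x_i\le p+\frac{\mu_i(p+x_{i-1})}{1-\Lambda}+o(1)\le\frac{2p+\mu_ix_{i-1}}{1-\Lambda}+o(1).$$

Iterating gives

$$x_H\le2\Big(2Hp+x_0\prod_i\mu_i\Big)+o(1)\le(4H+6)p+o(1).$$

Taking $n$ large completes the proof. □

## 5 CONCLUSION & FUTURE WORK

The curvature bound of [12], introduced to extend the greedy analysis of [5], also limits how much an operator can gain by restricting requests. Against a bot with a fixed list, a cap of $r$ requests leaves exactly the fraction $R_r$ in the worst case. Against an adaptive bot with a budget, final refusals leave $(e-1+o(1))/\delta$.

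Two gaps remain, both under a budget. For $r=1$ and finite $\delta$, we place the worst case only in $[\gamma,R_1]$. For larger fixed $r$, the coefficient of $1/\delta$ lies between $e-1$ and $O(\log r)$, and we do not know whether it is bounded.
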